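# On Selection under Multiplicative Noise: Keeping Half of the Offspring Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative noise that can reverse the sign of the fitness makes the $(1+1)$-ES diverge, and this failure has been attributed to the noise model rather than to selection. We ask which selection schemes escape it. For symmetric unimodal noise and truncation selection, the answer depends only on the fraction of offspring kept. If at least half are kept, a better offspring is selected at least as often as a worse one, in every population and at every noise strength. The $(\mu/\mu,\lambda)$-ES with a small learning rate then converges log-linearly. If fewer than half are kept, strong noise makes it diverge. Above a dimension depending only on $\lambda$, no control of the step-size or learning rate can then restore convergence. For arbitrary recombination weights we compute the limit noise strength and the best convergence rate, and we characterize the weights that withstand every such noise.

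## 1 Introduction

Evolution Strategies (ES) are often applied to functions whose evaluations are noisy. In the multiplicative model, evaluating a function $f\ge 0$ at $x\in\mathbb R^d$ returns

$$\mathcal F(x)=f(x)(1+\mathcal N),\tag{1}$$

with a fresh copy of the noise $\mathcal N$ at each call. The aim is to minimize $f$.

Arnold and Beyer analyzed noisy ES on the sphere $f(x)=\|x\|^2$ through approximations for large $d$ [2, 3]. In finite dimension, Jebalia and Auger [11] proved that the scale-invariant $(1+1)$-ES converges if the lower bound of $\mathcal N$ is above $-1$ and diverges if it is below. The log-linear behavior was studied in [12]. They also observed the divergence of a $(1,5)$-ES, and concluded that the failure belongs to the noise model and not to elitism. They left open what replaces the limit value $-1$ for comma strategies [11, footnote 6].

Later work turned to reevaluation. Cauwet [6] obtained log-linear convergence with a fixed number of resamplings, for noise that vanishes faster than in Eq. 1. Uchida, Nishihara and Shirakawa [16] showed that, for any strictly convex or strictly concave selection scheme, some multiplicative noise prevents the optimum from maximizing the expected utility. They proposed adaptive reevaluation as a remedy.

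Yet the introductory example of [11] suggests that single evaluations may be enough. Let $\mathcal N$ be uniform on $\{-a,0,a\}$ with $a>1$. Take three offspring with noiseless values $r_1<r_2<r_3<(1+a)r_1$. Counting the 27 outcomes gives:

| | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|
| probability of being ranked first | 9/27 | 8/27 | 10/27 |
| probability of being ranked last | 6/27 | 8/27 | 13/27 |

The worst offspring is the most likely to look best, but also the most likely to look worst. Keeping the winner is misleading, whereas discarding the loser is not.

We therefore ask which selection schemes are immune to sign-changing noise. Section 2 specifies the noise and explains why the fraction one half should matter. Section 3 proves that it separates convergence from divergence, for every population size and dimension. Section 4 treats general weights and gives the limit value for comma strategies. Section 5 returns to the experiments of [11].

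## 2 Motivations

**Elementary remarks on the noise model.** A *shape* is a bounded even probability density $q$, nonincreasing on $[0,\infty)$, with finite mean. Its distribution function is $Q$. Throughout, a *noise* is a variable $\mathcal N=s\mathcal M$, where the density of $\mathcal M$ is a shape and $s>0$ is the *strength*. This covers uniform, Gaussian and truncated Gaussian noise.

Dividing all fitness values by $s$ does not change their ranking. We may thus replace $1+\mathcal N$ by

$$\xi=\varepsilon+\mathcal M,\qquad \varepsilon=1/s .$$

This also gives a meaning to infinite strength, $\varepsilon=0$. The density $p(t)=q(t-\varepsilon)$ of $\xi$ satisfies

$$p(t)\ge p(-t)\quad\text{for all }t>0.\tag{2}$$

**Why one half.** In a very large population, keeping $\mu$ offspring out of $\lambda$ amounts to keeping those whose fitness is below a fixed threshold $t$. The probability $P(r\xi<t)$ decreases with $r$ if $t>0$ and increases if $t<0$. The threshold is positive when $\mu/\lambda>P(\xi<0)$, and $P(\xi<0)$ rises to $1/2$ as $s\to\infty$.

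Observations of this kind are known. Goschin, Littman and Ackley [9] showed that truncation selection optimizes a quantile in an infinite-population model. In contests [8] and in quantitative genetics [10], variability is known to be an advantage when fewer than half of the competitors are selected, and a handicap when more are.

This reasoning proves nothing about an ES. With finitely many offspring the threshold is random and often negative. Moreover, the offspring all differ in both mean and spread. Lemma 1 below shows that one half is nevertheless the exact boundary.

## 3 Convergence and divergence of the $(\mu/\mu,\lambda)$-ES

We outline the arguments here. Complete proofs are in the Appendix.

**Mathematical model.** Fix $\lambda\ge2$, a point $X_0\ne0$, and real weights $w_1\ge\dots\ge w_\lambda$, not all equal. At iteration $n$ the offspring are $X_n+\sigma_n\mathrm N_n^i$ for $1\le i\le\lambda$, where the $\mathrm N^i_n$ are independent standard Gaussian vectors. Each offspring is evaluated once. Writing $i{:}\lambda$ for the index of the $i$-th smallest noisy value, the update is

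$$X_{n+1}=X_n+\kappa_n\sigma_nZ_n,\qquad Z_n=\sum_{i=1}^\lambda w_i\,\mathrm N_n^{i:\lambda}.\tag{3}$$

The learning rate $\kappa_n$ corresponds to the rescaled mutations of [5]. The $(\mu/\mu,\lambda)$-ES, with $1\le\mu<\lambda$, has $w_i=1/\mu$ for $i\le\mu$ and $w_i=0$ otherwise.

A *control rule* is any choice of $\sigma_n,\kappa_n>0$ made before the offspring are drawn. It may use the whole past and the position of the optimum. The *scale-invariant* rule is $\sigma_n=\sigma\|X_n\|$, $\kappa_n=\kappa$.

Under this rule, on the sphere, isotropy makes the ratios $\|X_{n+1}\|/\|X_n\|$ independent and identically distributed. As in [4], the law of large numbers gives almost surely

$$\frac1n\ln\|X_n\|\to\gamma(\sigma,\kappa):=E\ln\|e_1+\kappa\sigma Z\|,\tag{4}$$

where $Z$ is the vector of Eq. 3 for the parent $e_1$ and step-size $\sigma$. Integrability follows from Eq. 13 in the Appendix. The ES *converges log-linearly* if $\gamma<0$ and *diverges log-linearly* if $\gamma>0$.

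**Theorem 1.** *Consider the scale-invariant $(\mu/\mu,\lambda)$-ES on the noisy sphere, with any shape.*

1. *If $2\mu\ge\lambda$, then for every strength, every $d\geq 1$ and every $\sigma$, it converges log-linearly for all small enough $\kappa$.*
2. *If $2\mu<\lambda$, there is $s_0$ such that for every $s\ge s_0$, every $d\geq 1$ and every $\sigma$, it diverges log-linearly for all small enough $\kappa$. It does so for all $\kappa$ when $d\ge d_0$, where $d_0$ depends only on $\lambda$.*

*Proof.* The two cases follow from Propositions 1 and 2. □

Both rest on a property of selection that holds for any objective function. Given noiseless values $r_1,\dots,r_\lambda>0$, let $\pi(r_1,\dots,r_\lambda)$ be the probability that $r_1\xi_1$ is among the $\mu$ smallest of the $r_i\xi_i$.

**Lemma 1.** *If $2\mu\ge\lambda$ and $\varepsilon\ge0$, then $\pi$ is nonincreasing in $r_1$ and nondecreasing in each of $r_2,\dots,r_\lambda$. If $2\mu<\lambda$ and $\varepsilon=0$, these monotonicities are reversed.*

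In the first case, $r_1\le r_2$ implies $\pi(r_1,r_2,\dots)\ge\pi(r_2,r_1,\dots)$. The better of two offspring is thus selected at least as often as the worse, whatever the rest of the population.

Call $f\ge0$ *admissible* if it is continuous and even, its sublevel sets are bounded and convex, and its level sets have Lebesgue measure zero. Squared norms and the translated sphere $\|x\|^2+\alpha$, $\alpha\ge0$, are admissible.

**Proposition 1 (Convergence for $2\mu\ge\lambda$).** *Let $2\mu\ge\lambda$. The following hold for every noise, every $d$ and every $\sigma>0$.*

1. *Let $f$ be the square of any norm. Let $\sigma_n=\sigma\|X_n\|$, or let $\sigma_n=\sigma|\mathcal F(X_n)|^{1/2}$ with one evaluation of the parent. For every small enough constant learning rate, $\limsup\frac1n\ln\|X_n\|<0$ almost surely.*
2. *Let $f$ be admissible and $\sigma_n=\sigma$. Let $(\kappa_n)$ be deterministic with $\sum\kappa_n=\infty$ and $\sum\kappa_n^2<\infty$. Then $X_n\to0$ almost surely.*

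*Sketch of the proof.* By Lemma 1, the selection probability of an offspring, as a function of its position, has symmetric convex superlevel sets. The Gaussian measure of such a set grows as the parent moves toward $0$. Hence the mean step points inward for every step-size, and a supermartingale argument concludes. □

Only the first of these three step-size rules uses the distance to the optimum.

**Proposition 2 (Divergence for $2\mu<\lambda$).** *Let $2\mu<\lambda$. For every shape there is $s_0$ such that, on the noisy sphere with $s\ge s_0$, the following hold.*

1. *For every $d$ and every control rule, $E(\|X_{n+1}\|\mid\text{past})>\|X_n\|$. For every $\sigma$, we have $\gamma(\sigma,\kappa)>0$ when $\kappa$ is small enough.*
2. *If $d\ge d_0(\lambda)$, then $\gamma(\sigma,\kappa)>0$ for all $\sigma,\kappa$. Moreover, every control rule satisfies*
$$P\Big(\inf_n\|X_n\|\le\rho\|X_0\|\Big)\le\rho^2\quad\text{for all }\rho>0,\tag{5}$$
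*so that convergence to the optimum has probability zero.*

*Sketch of the proof.* At infinite strength the mean step points outward, by Lemma 1. An exact formula for this step and a compactness argument extend this to large finite $s$, uniformly in $d$ and $\sigma$. For $d\ge d_0$, the sequence $\|X_n\|^{-2}$ is then a supermartingale. □

When strictly more than half are kept, neither the parameters nor the guaranteed speed deteriorate as the noise grows.

**Proposition 3 (Uniform rate for $2\mu>\lambda$).** *Let $2\mu>\lambda$. For every shape and every $s_1>0$ there is $c>0$ such that*

$$\gamma(d^{-1/2},\,c/d)\le-c^2/d^2\qquad\text{for all }d\ge1\text{ and all }s\ge s_1 .$$

*Sketch of the proof.* The same compactness argument now bounds the inward mean step from below, up to and including $s=\infty$. □

## 4 The limit value for general weights

Let $\delta_k=w_k-w_{k+1}$ and $\|w\|^2=\sum w_i^2$. Define

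$$g(u)=\lambda(\lambda-1)\sum_{k=1}^{\lambda-1}\delta_k\binom{\lambda-2}{k-1}u^{k-1}(1-u)^{\lambda-1-k},$$

$$c_0=\int_{\mathbb R} q(t)^2g(Q(t))\,dt,\qquad c_1=\int_0^\infty t\,q(t)^2\big[g(1-Q(t))-g(Q(t))\big]\,dt.\tag{6}$$

Both integrals are finite, because $q$ is bounded and $|t|q(t)\le1/2$. Also $c_0>0$. Set

$$S=\frac{c_0}{s}-c_1,\qquad s^*=\begin{cases}c_0/c_1&\text{if }c_1>0,\\ \infty&\text{otherwise.}\end{cases}$$

Thus $S>0$ exactly when $s<s^*$. For the $(\mu/\mu,\lambda)$-ES we have $g(1-u)/g(u)=(u/(1-u))^{\lambda-2\mu}$, so $c_1$ has the sign of $\lambda-2\mu$.

**Theorem 2.** *Consider the noisy sphere, with any weights and any noise.*

1. *For fixed $d$ and $\kappa$, as $\sigma\to0$,*
$$\gamma(\sigma,\kappa)=\kappa\sigma^2\Big(\tfrac12\kappa\|w\|^2(d-2)-2S+o(1)\Big).\tag{7}$$
*Hence if $s<s^*$, suitable $\sigma$ and $\kappa$ give log-linear convergence in every dimension.*
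2. *If $s<s^*$, then as $d\to\infty$,*
$$\inf_{\sigma,\kappa}\gamma(\sigma,\kappa)\sim-\frac{S^2}{2\|w\|^2d^2}.$$
*This rate is attained asymptotically by $\sigma=d^{-1/2}$ and $\kappa=S/(d\|w\|^2)$.*
3. *If $s>s^*$, then in all large enough dimensions $\gamma(\sigma,\kappa)>0$ for all $\sigma,\kappa$, and every control rule satisfies Eq. 5.*

*Sketch of the proof.* When $\sigma$ is small, or when $d$ is large and $\sigma$ is arbitrary, the ratios between the noiseless values of the offspring are close to $1$. The mean step is then governed by the derivative of the expected weight at equal values, which is $-S/\lambda$. □

**Corollary 1.** *The following are equivalent.*

- *(a) For every noise and every dimension, some $\sigma$ and $\kappa$ give log-linear convergence on the sphere.*
- *(b) $g(u)\ge g(1-u)$ for all $u\in[1/2,1]$.*

Condition (b) holds for concave weights, where $\delta_k$ is nondecreasing, and for antisymmetric weights, where $w_i=-w_{\lambda+1-i}$.

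It fails for the default weights in the mean update of CMA-ES, which are $w_i\propto\ln\frac{\lambda+1}2-\ln i$ for $i\le\lambda/2$ and zero otherwise. These have $\delta_1>0$ and $\delta_k=0$ for $k>\lambda/2$. For $\lambda\ge3$ they therefore have a finite limit strength for every shape.

## 5 Discussion and conclusion

For the $(\mu/\mu,\lambda)$-ES and noise uniform on $[-s,s]$, Eq. 6 gives $c_0=\lambda/(2\mu)$ and $c_1=(\lambda-2\mu)/(2\mu)$. When $2\mu<\lambda$, the limit value for the lower bound of the noise, in the sense of Theorem 2, is therefore

$$-\frac{\lambda}{\lambda-2\mu}.$$

For $\mu=1$ and $\lambda\to\infty$ it tends to the value $-1$ found in [11] for the $(1+1)$-ES.

For the $(1,5)$-ES the limit value is $-5/3$. The divergent runs in [11] used $s=1.5$, $d=10$ and $\kappa=1$, so their noise lies on the convergent side. By Eq. 7, the same strategy converges under that noise if $\kappa<1/12$ and $\sigma$ is small. With $\kappa=1$ and small $\sigma$ it already diverges for $5/7<s<1$, where no fitness is negative.

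A reduced learning rate is not always needed. For uniform noise and $\kappa=1$, Eq. 7 gives convergence at small $\sigma$ whenever $2(\lambda/s+2\mu-\lambda)>d-2$. In dimension 10, the ordinary $(5/5,6)$-ES satisfies this for every amplitude $s$.

For the standard Gaussian shape, the constants are familiar:

$$c_0=-\sum_iw_iE(\mathcal M_{i:\lambda}),\qquad c_1=\sum_iw_i\big(E(\mathcal M_{i:\lambda}^2)-1\big),$$

where the $\mathcal M_{i:\lambda}$ are normal order statistics. Indeed, the weighted sum of their densities is $q\,W(Q)$ with $W'=-g$, and one integrates by parts. Thus $c_0$ is the usual progress coefficient. The condition $c_1>0$ says that the xNES step-size increases on linear functions, which is the hypothesis of the noiseless analysis in [15]. The weights that meet this hypothesis are exactly those with a finite limit strength under Gaussian multiplicative noise.

In conclusion, the diagnosis of [11] is right for strategies that keep fewer than half of their offspring. The divergence is not intrinsic to the noise, since keeping half removes it without any reevaluation. We have not treated the boundary case $s=s^*$, asymmetric noise, or cumulative step-size adaptation, and we have not tried to make $d_0$ small.

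## Appendix

**Proof of Lemma 1.** Write $p=p_0+p_+$ with $p_0(t)=\min(p(t),p(-t))$. The function $p_0$ is even, and by Eq. 2 the function $p_+$ vanishes on the negative half-line. Draw each $\xi_i$ from this mixture, and call offspring $i$ *free* if $\xi_i$ comes from $p_0$. An offspring is non-free with probability $P(|\mathcal M|<\varepsilon)$, which is positive exactly when $\varepsilon>0$.

Condition on the set of free offspring and on all the $|\xi_i|$. The signs are then independent. They are fair for free offspring and positive for the others.

Let $A=\{j\ge2:r_j|\xi_j|<r_1|\xi_1|\}$. Ties have probability zero, so the number of offspring ranked before offspring 1 is

$$\ell(A)=|A|\,1_{\{\xi_1>0\}}+\#\{j\ge2:\ j\notin A,\ \xi_j<0\}.$$

For any $A\subset\{2,\dots,\lambda\}$, let $\Psi(A)$ be the conditional probability that $\ell(A)\le\mu-1$. Increasing $r_1$ enlarges $A$, and increasing any other $r_j$ shrinks it. It is therefore enough to show that $\Psi$ is monotone under inclusion.

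Add an index $j\notin A$. Then $\ell$ rises by one if $\xi_1,\xi_j>0$, falls by one if $\xi_1,\xi_j<0$, and is otherwise unchanged. Let $\theta_+$ and $\theta_-$ be the conditional probabilities of these two events, so that $\theta_+\ge\theta_-$.

The number $B$ of negative signs outside $A\cup\{1,j\}$ is binomial with parameters $k$ and $1/2$, where $k\le\lambda-2-|A|$ counts the free offspring there. Hence

$$\Psi(A)-\Psi(A\cup\{j\})=\theta_+P(B=\mu-1-|A|)-\theta_-P(B=\mu-1).\tag{8}$$

For integer $m$, the probability $P(B=m)$ is a nonincreasing function of $|m-k/2|$. The two integers in Eq. 8 have midpoint $\mu-1-|A|/2$.

If $2\mu\ge\lambda$, this midpoint is at least $(\lambda-2-|A|)/2\ge k/2$. The smaller integer is then at least as close to $k/2$ as the larger, and Eq. 8 is nonnegative.

If $\varepsilon=0$, all offspring are free, so $\theta_+=\theta_-$ and $k=\lambda-2-|A|$. When $2\mu<\lambda$ the midpoint is below $k/2$, and Eq. 8 is nonpositive. □

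**Proof of Proposition 1.** Let $b(x,\sigma)=-\langle x,E(Z)\rangle$, where $Z$ is drawn with parent $x$ and step-size $\sigma$. By Lemma 2 below, $b$ is continuous and is positive for $x\ne0$. Convexity gives $E\|Z\|^2\le\lambda d/\mu\le2d$. Therefore

$$E(\|X_{n+1}\|^2\mid\text{past},\sigma_n)\le\|X_n\|^2-2\kappa_n\sigma_nb(X_n,\sigma_n)+2d\kappa_n^2\sigma_n^2.\tag{9}$$

1\. Since $Z$ has a density, $X_n\neq0$ almost surely. Put $\tau_n=\sigma_n/\|X_n\|$. Homogeneity of $f$ gives

$$\sigma_nb(X_n,\sigma_n)=\|X_n\|^2\,\tau_n\,b(X_n/\|X_n\|,\tau_n).$$

All norms are equivalent, $E|1+\mathcal N|<\infty$, and $P(\mathcal N=-1)=0$. So under either rule, given the history up to $X_n$, the variable $\tau_n$ has a uniformly bounded second moment. It also lies in a fixed compact subset of $(0,\infty)$ with probability at least $1/2$.

By compactness of the unit sphere, there are $c,C>0$ independent of $\kappa$ such that

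$$E\|X_{n+1}\|^2\le(1-c\kappa+C\kappa^2)\,E\|X_n\|^2 .$$

For $\kappa<c/C$ the factor is below $1$. Markov's inequality and the first Borel–Cantelli Lemma give the claim.

2\. We use the argument of [14]. By Eq. 9,

$$\|X_n\|^2+2\sigma\sum_{k<n}\kappa_kb(X_k,\sigma)+2d\sigma^2\sum_{k\ge n}\kappa_k^2$$

is a nonnegative supermartingale. Hence almost surely $\sum\kappa_kb(X_k,\sigma)<\infty$ and $\|X_n\|$ converges. A positive limit would eventually keep $b(X_k,\sigma)$ above a positive constant, contradicting $\sum\kappa_k=\infty$. □

**Lemma 2.** *Let $f$ be admissible, $2\mu\ge\lambda$ and $\varepsilon>0$. Then $b$ is continuous on $\mathbb R^d\times(0,\infty)$, and $b(x,\sigma)>0$ for $x\ne0$.*

*Proof.* Let $Y_i=x+\sigma\mathrm N^i$. Given the $Y_i$, the law of the ranking does not depend on $(x,\sigma)$. Continuity follows by writing $E(Z)$ as an integral against the density of the $Y_i$ and using dominated convergence.

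Let $u(r)=E\,\pi(r,f(Y_2),\dots,f(Y_\lambda))$ for $r>0$, and $u(0)=1$. By exchangeability,

$$E(Z)=\frac\lambda\mu E\big[\mathrm N^1u(f(Y_1))\big].$$

By Lemma 1, $u$ is nonincreasing.

Fix $f(0)<r<r'$. Since $f$ is continuous and unbounded, the following event has positive probability: no offspring is free, and $r|\xi_1|<f(Y_j)|\xi_j|<r'|\xi_1|$ for all $j\ge2$. On this event, offspring 1 is selected if its value is $r$ and rejected if its value is $r'$. The monotonicity in Lemma 1 was proved conditionally on the free set and the moduli, so $u(r)>u(r')$.

We now use a strict form of Anderson's inequality [1]. For $0<v<1$ let

$$K_v=\{y:u(f(y))>v\},\qquad \beta_v(t)=P(tx+\sigma\mathrm N\in K_v).$$

Differentiating the Gaussian density gives $\sigma\beta_v'(1)=E[\langle x,\mathrm N\rangle1_{K_v}(x+\sigma\mathrm N)]$. Hence

$$b(x,\sigma)=-\frac{\lambda\sigma}\mu\int_0^1\beta_v'(1)\,dv .$$

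If $K_v$ is null or is all of $\mathbb R^d$, then $\beta_v'=0$. Otherwise $K_v$ is a bounded symmetric convex set of positive volume. This is the case for all $v\in(u(r'),u(r))$.

For such $v$, the function $\beta_v$ is positive, even and real-analytic, and it tends to $0$ at infinity. It is also log-concave, because marginals of log-concave functions are log-concave [13]. Thus $\beta_v'(1)\le0$. Equality would make $\beta_v$ constant on $[-1,1]$, hence on $\mathbb R$, which is impossible. So $b(x,\sigma)>0$. □

From now on $f$ is the sphere and $Z$ is as in Eq. 4. We write

$$\zeta=\langle Z,e_1\rangle,\qquad L=\|e_1+\kappa\sigma Z\|^2,\qquad h=\kappa\sigma\|w\|,\qquad H=1+dh^2 .$$

**Proof of Proposition 2.** By Lemma 3(2) below, there is $s_0$ such that $E(\zeta)>0$ for all $s\geq s_0$, all $d$ and all $\sigma$. Under any control rule, given the past, $\|X_{n+1}\|^2/\|X_n\|^2$ has the law of $L$ with parameters $\sigma_n/\|X_n\|$ and $\kappa_n$.

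1\. We have $E\sqrt L\ge1+\kappa\sigma E(\zeta)>1$. For fixed $d$ and $\sigma$, Lemma 4(1) gives $\gamma=\kappa\sigma E(\zeta)+O(\kappa^2)$, which is positive for small $\kappa$.

2\. Take $d_0>\max(4,C^2)$, with $C$ from Lemma 4(2). For $d\ge d_0$ we get $E(1/L)<1$ for all parameters. Jensen's inequality gives $2\gamma\ge-\ln E(1/L)>0$. Moreover $\|X_n\|^{-2}$ is a nonnegative supermartingale, and its maximal inequality is Eq. 5. □

**Lemma 3.** *For any weights and any shape, define $D=D(d,\sigma,\varepsilon)$ by*

$$E(\zeta)=-\frac{2\sigma}{1+d\sigma^2}\,D.\tag{10}$$

1. *For fixed $\varepsilon$, $D\to S$ as $\min(\sigma,1/d)\to0$.*
2. *For the $(\mu/\mu,\lambda)$-ES with $2\mu<\lambda$, there is $\varepsilon_0>0$ such that $D<0$ for all $d$, all $\sigma$ and all $\varepsilon\le\varepsilon_0$.*
3. *For the $(\mu/\mu,\lambda)$-ES with $2\mu>\lambda$ and any $\varepsilon_1<\infty$, the infimum of $D$ over all $d$, $\sigma$ and $\varepsilon\le\varepsilon_1$ is positive.*

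*Proof. Step 1: derivative of the expected weight.* Let $\omega(r)$ be the expected weight of offspring 1 when the noiseless values are $r=(r_1,\dots,r_\lambda)$. Derivatives of this kind, at equal values, are standard in the theory of tournaments [7].

Let $p_j(t)=p(t/r_j)/r_j$ and $n_j(t)=\#\{i\ne1,j:r_i\xi_i<t\}$. We have $\omega(r)=E\,G(r_1\xi_1)$, where $G(t)$ is the expected weight of offspring 1 when its fitness is $t$. The function $G$ is a multilinear polynomial in the distribution functions of the other fitness values. It is therefore absolutely continuous, with

$$G'(t)=-\sum_{j\ge2}p_j(t)\,E(\delta_{1+n_j(t)}).$$

Define

$$\Delta_\varepsilon(r)=\lambda\sum_{j\ge2}\int t\,p_1(t)\,p_j(t)\,E(\delta_{1+n_j(t)})\,dt .$$

The squared norm of $p_j$ in $L^2(|t|\,dt)$ is $\int|t+\varepsilon|q(t)^2dt\le\frac12+\varepsilon\sup q$. By Cauchy–Schwarz, $\Delta_\varepsilon(r)$ is bounded uniformly in $r$ when $\varepsilon$ is bounded.

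Along a convergent sequence of parameters $(\varepsilon,r)$, each $p_j$ converges almost everywhere and its norm converges. It thus converges in $L^2(|t|\,dt)$. The factors $E(\delta_{1+n_j(t)})$ converge boundedly. So $\Delta$ is jointly continuous on $[0,\infty)\times(0,\infty)^\lambda$.

Integrating in $r_1$ and applying Fubini's theorem now shows that $\omega$ is continuously differentiable in $r_1$, with

$$\lambda r_1\,\partial_1\omega(r)=\lambda\int t\,p_1(t)\,G'(t)\,dt=-\Delta_\varepsilon(r).$$

The function $\Delta_\varepsilon$ is homogeneous of degree $0$, and

$$\Delta_\varepsilon(1,\dots,1)=\int(t+\varepsilon)\,q(t)^2g(Q(t))\,dt=c_0\varepsilon-c_1=S .$$

*Step 2: an exact formula for $D$.* Let $R_k=\|e_1+\sigma\mathrm N\|^2$ in dimension $k$. If $v$ is $C^1$ on $(0,\infty)$ and both $v(r)$ and $rv'(r)$ are bounded, then

$$E[\langle\mathrm N,e_1\rangle\,v(R_d)]=2\sigma\,E[v'(R_{d+2})].\tag{11}$$

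To check this classical identity, differentiate $E\,v(\|me_1+\sigma\mathrm N\|^2)$ at $m=1$ in two ways. Differentiating the Gaussian density gives the left side divided by $\sigma$.

On the other hand, $\|me_1+\sigma\mathrm N\|^2$ has the law of $\sigma^2\chi^2_{d+2J}$, where $J$ is Poisson with mean $m^2/(2\sigma^2)$. The derivative therefore also equals

$$\sigma^{-2}E\big[v(\sigma^2\chi^2_{d+2J+2})-v(\sigma^2\chi^2_{d+2J})\big].$$

The chi-square densities satisfy $\phi_{k+2}-\phi_k=-2\phi_{k+2}'$ and $\phi_{k+2}(0)=0$. Integration by parts turns the last expression into $2E[v'(R_{d+2})]$, which proves Eq. 11.

By exchangeability, $E(\zeta)=\lambda E[\langle\mathrm N^1,e_1\rangle\,\omega]$, with $\omega$ evaluated at the noiseless values of the offspring. Apply Eq. 11 to its first argument. With $T=1+d\sigma^2$ we obtain

$$D=E\big[\Delta_\varepsilon(V_1,\dots,V_\lambda)/V_1\big],\tag{12}$$

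where the $V_j$ are independent, $V_1$ has the law of $R_{d+2}/T$, and the others have the law of $R_d/T$.

*Step 3: compactness.* We have $E(V_1)=1+2\sigma^2/T$ and $E(V_j)=1$ for $j\ge2$. Since $\operatorname{Var}R_k=4\sigma^2+2k\sigma^4$, all the $V_j$ have variance at most $6\sigma^2/T$. As $\sigma^2/T\le\min(\sigma^2,1/d)$, the vector $V$ tends in probability to $(1,\dots,1)$ when $\min(\sigma,1/d)\to0$.

Any sequence of pairs $(d,\sigma)$ has a subsequence of this kind, or one along which $d$ is constant and $\sigma$ converges in $(0,\infty]$. In the second case each $V_j$ converges in law to a scaled central or noncentral chi-square variable. In both cases the limit $V^*$ takes values in $(0,\infty)^\lambda$ and has $(1,\dots,1)$ in its support.

By Lemma 5 with $m=3$, the moment $E(V_1^{-5/4})$ is bounded uniformly in $d$ and $\sigma$. The integrands in Eq. 12 are therefore uniformly integrable for bounded $\varepsilon$. If also $\varepsilon\to\varepsilon^*$ along the subsequence, then

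$$D\to D^*:=E\big[\Delta_{\varepsilon^*}(V^*)/V_1^*\big].$$

Taking $V^*=(1,\dots,1)$ proves point 1.

If $2\mu<\lambda$ and $\varepsilon^*=0$, Lemma 1 gives $\Delta_0\le0$ everywhere, while $\Delta_0(1,\dots,1)=-c_1<0$. Continuity gives $D^*<0$. So no sequence with $\varepsilon\to0$ can have $D\ge0$ throughout, which proves point 2.

If $2\mu>\lambda$, Lemma 1 gives $\Delta_{\varepsilon^*}\ge0$ everywhere, while $\Delta_{\varepsilon^*}(1,\dots,1)\ge-c_1>0$. Thus $D^*>0$. Applying this to a minimizing sequence proves point 3. □

**Lemma 4.** *For any weights and any noise, the following hold.*

1. *For fixed $d$, as $h\to0$,*
$$\gamma=\kappa\sigma E(\zeta)+\tfrac12\kappa^2\sigma^2E(\|Z\|^2-2\zeta^2)+O(h^3).$$
2. *There is $C$, depending only on $\lambda$, such that for $d\ge5$ and all $\sigma,\kappa$,*
$$\big|2\gamma-\ln H-2\kappa\sigma E(\zeta)/H\big|\le Cd^{-1/2}\ln H .$$
*If moreover $E(\zeta)\ge0$, then $E(1/L)\le(1+C\sqrt d\,h^2)/(1+dh^2)$.*

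*Proof.* The vector $Z$ always equals one of the $\lambda!$ vectors obtained by fixing the ranking in advance. Each of these has the law of $\|w\|\mathrm N$. So for every measurable $\varphi\ge0$,

$$E\,\varphi(\kappa\sigma Z)\le\lambda!\;E\,\varphi(h\mathrm N).\tag{13}$$

1\. For $\|y\|\le1/2$ we have

$$\ln\|e_1+y\|=y_1+\tfrac12(\|y\|^2-2y_1^2)+O(\|y\|^3).$$

On $\|y\|>1/2$ the remainder is locally integrable and grows at most quadratically. There the density of $h\mathrm N$ is $O(h^3e^{-\|y\|^2})$ for small $h$. Apply Eq. 13 to the absolute value of the remainder.

2\. Below, $C$ denotes constants depending only on $\lambda$. Put

$$\eta=L-H=2\kappa\sigma\zeta+(\kappa^2\sigma^2\|Z\|^2-dh^2).$$

Since $E\big|\|\mathrm N\|^2-d\big|\le\sqrt{2d}$, Eq. 13 gives

$$|E(\eta)-2\kappa\sigma E(\zeta)|\le C\sqrt d\,h^2 .$$

Suppose that $\kappa\sigma Z$ is replaced by $h\mathrm N$. Then $(E\eta^4)^{1/2}\le Ch^2H$, because $E(\|\mathrm N\|^2-d)^4\le60d^2$. Also $(EL^{-2})^{1/2}\le C/H$, by Lemma 5 with $m=5$. Cauchy–Schwarz and Eq. 13 then give, for the actual $Z$,

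$$E(\eta^2/L)\le Ch^2 .$$

It remains to take expectations in

$$0\le\frac\eta H-\ln\frac LH\le\frac{\eta^2}{HL}\qquad\text{and}\qquad\frac1L=\frac1H-\frac\eta{H^2}+\frac{\eta^2}{H^2L}.$$

For the first claim use $dh^2/H\le\ln H$, and for the second use $H\ge1$. □

**Lemma 5.** *Let $m$ be a positive integer and $0<\alpha<m/2$. For $\mathrm N$ standard Gaussian in $\mathbb R^k$, the quantity $(1+kt^2)^\alpha E\|e_1+t\mathrm N\|^{-2\alpha}$ is bounded uniformly in $k\ge m$ and $t>0$.*

*Proof.* Rotate $e_1$ to $k^{-1/2}(1,\dots,1)$. Then $\|e_1+t\mathrm N\|^2/(1+kt^2)$ has the law of $\frac1k\sum_{i\le k}\Gamma_i^2$, where the $\Gamma_i$ are independent copies of a Gaussian variable $\Gamma$ with $E(\Gamma^2)=1$.

By the inequality of arithmetic and geometric means, followed by Jensen's inequality, the quantity is at most

$$\big(E|\Gamma|^{-2\alpha/k}\big)^k\le\big(E|\Gamma|^{-2\alpha/m}\big)^m .$$

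Either $\operatorname{Var}\Gamma\ge1/2$ or $|E(\Gamma)|\ge1/\sqrt2$. In both cases the density of $\Gamma$ on $[-1/2,1/2]$ is bounded by an absolute constant. Since $2\alpha/m<1$, the bound follows. □

**Proof of Proposition 3.** By Lemma 3(3) there is $c>0$ with $D\ge2c$ for all $d$, all $\sigma$ and all $s\ge s_1$. Take $\sigma=d^{-1/2}$ and $\kappa=c/d$. Then Eq. 10 and $E\|Z\|^2\le2d$ give

$$E(L)\le1-2\kappa D/d+2\kappa^2\le1-2c^2/d^2 .$$

Hence $\gamma\le\frac12\ln E(L)\le-c^2/d^2$. □

**Proof of Theorem 2.** 1. Fix the Gaussian vectors and the noise values, and let $\sigma\to0$. Almost surely the ranking eventually coincides with that of the $\xi_i$, which is independent of the Gaussian vectors. Dominated convergence gives $E(\|Z\|^2-2\zeta^2)\to\|w\|^2(d-2)$. Eq. 7 follows from Lemmas 3(1) and 4(1).

2\. Put

$$z=h\sqrt d,\qquad a=\frac{2\sigma\sqrt d}{1+d\sigma^2}\cdot\frac D{d\|w\|}.$$

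By Eq. 10 and Lemma 4(2), uniformly in $\sigma$ and $\kappa$,

$$2\gamma=\big(1+O(d^{-1/2})\big)\ln(1+z^2)-\frac{2az}{1+z^2}.$$

By Lemma 3(1), for large $d$ we have $0<a\le(S+o(1))/(d\|w\|)$ uniformly in $\sigma$. With $y=z/\sqrt{1+z^2}$ we have $\ln(1+z^2)\ge y^2$ and $z/(1+z^2)\le y$. Therefore

$$2\gamma\ge(1-o(1))y^2-2ay\ge-(1+o(1))\frac{S^2}{d^2\|w\|^2}.$$

For the stated parameters, $z=S/(d\|w\|)$ and $a\sim z$. Thus $2\gamma\sim-z^2$, which matches the lower bound.

3\. Here $S<0$. By Lemma 3(1), for large $d$ we have $E(\zeta)>0$ for every $\sigma$. The proof of Proposition 2(2) uses only this fact and Lemma 4, so it applies. □

**Proof of Corollary 1.** If (b) holds, Eq. 6 gives $c_1\le0$ for every shape, and (a) follows from Theorem 2(1).

Suppose (b) fails. By Theorem 2(3), it suffices to construct a shape with $c_1>0$. Choose a smooth positive function $\psi$ on $[1/2,1]$ such that

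$$I:=\int_{1/2}^1\psi(u)\,[g(1-u)-g(u)]\,du>0 .$$

For small $\theta>0$, the Lipschitz function $\varphi(u)=\min(u-\frac12,\ \theta\psi(u))$ satisfies $\varphi'\le1$ almost everywhere. Set

$$t(u)=\exp\Big(-\int_u^1\frac{dv}{\varphi(v)}\Big).$$

This is an increasing bijection from $(1/2,1]$ onto $(0,1]$, proportional to $u-\frac12$ near $1/2$. Let $Q$ be its inverse, extended to the distribution function of a symmetric law on $[-1,1]$.

The density of this law satisfies $q(t(u))=\varphi(u)/t(u)$. The logarithmic derivative of this expression is $(\varphi'-1)/\varphi$, which is nonpositive and vanishes near $u=1/2$. So $q$ is a shape.

Substituting $u=Q(t)$ in Eq. 6 gives

$$c_1=\int_{1/2}^1\varphi(u)\,[g(1-u)-g(u)]\,du .$$

By dominated convergence, $c_1/\theta\to I$ as $\theta\to0$. Hence $c_1>0$ for small $\theta$. □
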